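# A Three-Halves Law for Honey-X Deception in Large Gaussian Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Honey-X deception, one player of a zero-sum game alters each column of the payoff matrix by at most $\Delta$ in $\ell_1$ norm. He then exploits the security strategy that his victim computes from the altered matrix. We determine what this is worth in a typical large game. For $n\times n$ games with independent standard Gaussian payoffs, with $\Delta$ fixed and $n\to\infty$, the optimal gain has order $\min\{\Delta^{3/2},\Delta\}$ with overwhelming probability. At most three linear programs produce a deception that attains this order, alters only two rows, and works however the victim breaks ties. In the same regime, the binary search method of Gould and Vamvoudakis has vanishing gain against a rational victim, and one test on the announced game detects every deception whose gain does not vanish.

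**Index Terms:** Game theory, deception, random games, security.

## I. Introduction

Defensive deception changes an attacker's decisions by changing the information on which they rest [2]. Gould and Vamvoudakis [1] model this with a deceiver who announces a perturbed payoff matrix to a victim who then solves it. They give an exact nonconvex program for the best deception and a fast binary search for a feasible one, and compare the two on small random games.

Their motivation, however, is games with large action spaces. For these, three questions remain. Is a bounded deception still profitable? Can a nearly optimal one be computed? Does the bound on its size make it stealthy? We answer all three for Gaussian games.

*Related Work.* Wu et al. [3] modify a game to install a prescribed equilibrium, whereas a Honey-X deceiver must also choose the equilibrium. Brill, Freeman and Conitzer [4] show that related choices are NP-hard in incompletely specified games. The method of [1] has no guarantee relative to the optimum.

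The weights in honest random equilibria were predicted by replica calculations [5], [6]. Cosson and Massoulié [7] used Gordon's inequality to show that the Gaussian value has order $1/n$. Zhou [8] obtained limit laws for the value, the support and the weights, and our Lemma 3 extends the weight profile to games with a linear bonus. Smoothed error bounds [9] control near-optimal strategies, but with constants polynomial in $n$. None of these works determines the gain from a perturbation chosen after seeing the game.

We borrow several tools. Conditioning on an optimizer and then reapplying Gordon's inequality [10], [11] follows Celentano and Montanari [12]. We justify the conditioning by a Kac–Rice computation [13]. Cubic growth of the cost near an optimum was predicted for other random problems by Aldous and Percus [14]. One step of our algorithm is Ekeland's variational principle [15].

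*Contributions.* Let $G$ be an $n\times n$ standard Gaussian game, with $\Delta$ fixed and $n\to\infty$.

1. The optimal gain lies between two absolute multiples of $\min\{\Delta^{3/2},\Delta\}$. For large budgets it is $\Delta-O(\sqrt\Delta)$ (Theorem 3).
2. At most three linear programs (LPs) attain these lower bounds. They approximate the bi-level problem of [1] within a constant factor, which tends to one as the budget grows.
3. Every deception of the form used by the binary search of [1] has vanishing gain (Corollary 1).
4. A profitable deception must put an abnormal weight on one row of the announced equilibrium. Hence statistically stealthy deception has vanishing gain (Corollary 2).

The exponent arises as follows. The deceiver can give one row a weight of order $\Delta/\sqrt n$ in the announced equilibrium, and no more. Altering that row by $\Delta$ shifts the victim's suitably scaled objective by $\varepsilon\asymp\Delta^2$. The best shift of size $\varepsilon$ changes her payoff against another row by $\varepsilon^{3/4}$.

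*Structure.* Section II states the problem. Section III analyzes the victim, bounds the deceiver's gain, and constructs matching deceptions. Section IV gives applications, and Section V concludes.

*Notation.* The norm $\|\cdot\|$ is Euclidean, and $\|D\|_1=\max_j\sum_i|D_{ij}|$. The $i$th row of $G$ is $G_i$. Inequalities, absolute values and positive parts of vectors are entrywise.

In every dimension, $\mathbf 1$ is the all-ones vector, $e=\mathbf 1/\sqrt n$, and $U=\{u\ge0:\langle e,u\rangle=1\}$. Thus $y$ is a mixed strategy exactly when $\sqrt n\,y\in U$. A *scaled Gaussian* vector or matrix has independent $N(0,1/n)$ entries, and $Z$ is a standard normal variable.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $\exp(-\gamma n)$ for all large $n$. Here $\gamma>0$ may depend on all fixed parameters. A quantity is $o(1)$ if, for each fixed $\eta>0$, w.o.p. its magnitude is at most $\eta$, uniformly over the variables under discussion. We write $X\approx Y$ for $X-Y=o(1)$.

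We use two standard facts without comment. Averages of functions of independent normals with at most quadratic growth are $\approx$ their means. Our scaled Gaussian matrices have operator norm at most $3$ w.o.p.

## II. Preliminaries and Problem Formulation

### A. Zero-Sum Games

The row player (he) chooses a mixed strategy $\omega$ and pays $\omega^\top Gy$ to the column player (she), who chooses $y$. The value of the game is $v_G$. Her security strategies form the set $\Phi(G)$ of mixed strategies with $Gy\ge v_G\mathbf 1$. Any pair of security strategies is an equilibrium.

Except in Section IV-C, $G\in\mathbb R^{n\times n}$ has independent $N(0,1)$ entries. We use the following comparison inequality.

**Lemma 1** (Gordon [10]; see [11]). *Let $B$, $g$ and $h$ be an independent scaled Gaussian matrix and vectors of compatible sizes. For every deterministic $\sigma$-compact set $K$,*
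$$\mathbb P\big(\exists (x,z)\in K: Bx=z\big)\le 2\,\mathbb P\big(\exists (x,z)\in K:\ \big\|\,\|x\|h-z\big\|\le\langle g,x\rangle\big).$$

For compact $K$, this is the Gaussian min–max theorem applied to $\min_K\max_{\|v\|=1}\langle v,Bx-z\rangle$. Increasing unions give the general case.

We call the inequality on the right the *auxiliary inequality*. If a property of $(x,z)$ holds w.o.p. for all its solutions, then it holds w.o.p. for all solutions of $Bx=z$.

### B. Problem Formulation

As in [1], the row player announces $G+D$, where $D\in\mathcal D=\{D:\|D\|_1\le\Delta\}$. The victim plays some $y\in\Phi(G+D)$. By [1, Theorem 1], this describes both trusting and worst-case robust victims. The deceiver then responds optimally in $G$.

His *gain* and his *optimal gain* are
$$\Gamma(y)=v_G-\min_i\,(Gy)_i\ \ge 0,\qquad I(\Delta)=\max_{D\in\mathcal D}\ \max_{y\in\Phi(G+D)}\Gamma(y).$$
Thus $I(\Delta)$ is the improvement achieved by the exact bi-level program of [1]. It breaks ties in the deceiver's favor, but our lower bounds will hold for every tie-breaking rule.

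## III. Deceptive Strategy Derivation

We will see that a deceived victim nearly solves an honest game with a linear bonus. Section III-A studies such games. Section III-B deduces upper bounds for all deceptions, and Section III-C attains them.

### A. Victim Strategy Derivation

Fix an integer $k\ge0$ and let $A$ be an $(n-k)\times n$ scaled Gaussian matrix. Put $f(u)=\max\{\nu:Au\ge\nu e\}$. For a *bonus* $b\in\mathbb R^n$, LP duality gives
$$V_b:=\max_{u\in U}\{f(u)+\langle b,u\rangle\}=\min\{\nu':\ w\in U,\ A^\top w+b\le\nu'e\}.\tag{1}$$
Denote the optimizers by $u^*,w^*$ and their slacks by
$$p^*=Au^*-f(u^*)e,\qquad q^*=V_be-b-A^\top w^*.$$
The supports of $u^*$ and $q^*$ are disjoint, as are those of $w^*$ and $p^*$.

**Lemma 2.** *For each $M\ge1$ there is $C_M$, independent of $k$, such that w.o.p., for all $u,w\in U$, all $\nu\in\mathbb R$ and all vectors $r$,*
$$Au+r\ge\nu e\ \Longrightarrow\ M\|u\|+\nu\le C_M(1+\|r\|),$$
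$$A^\top w+r\le\nu e\ \Longrightarrow\ M\|w\|-\nu\le C_M(1+\|r\|).$$

*Proof.* Apply Lemma 1 with $x=u$ and $z=\nu e+p-r$, where $p\ge0$. Let $w^\circ\in U$ be proportional to $(-h-(M+1)e)_+$. Then $\langle w^\circ,h\rangle\le-(M+1)$, and w.o.p. $\|w^\circ\|\le C'$ for a constant $C'=C'(M)$.

Pairing $z-\|u\|h$ with $w^\circ$ and using the auxiliary inequality gives, for any $a$,
$$\nu+(M+1)\|u\|-C'\|r\|\le C'\langle g,u\rangle\le C'a+C'\|(g-ae)_+\|\,\|u\|.$$
Choose $a$ so that $C'\|(g-ae)_+\|\le1$ w.o.p. This proves the first implication. The same argument for $-A^\top$ proves the second. ∎

To describe the solution of (1), define for $\theta\ge0$
$$\varphi_0=\mathbb P(Z>\theta),\quad \varphi_1=\mathbb E(Z-\theta)_+,\quad\varphi_2=\mathbb E(Z-\theta)_+^2,\quad \sigma=\frac{\sqrt{\varphi_2}}{\varphi_1},\quad\tau=\frac{\varphi_0}{\varphi_1\sqrt{\varphi_2}}.$$
Integration by parts gives $\varphi_0=\mathbb E[Z(Z-\theta)_+]=\varphi_2+\theta\varphi_1$. For $t\ge0$, define $\theta$ and $\psi(t)$ by
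$$t^2=\tau^2-\sigma^2=\theta\,\frac{\varphi_0+\varphi_2}{\varphi_1\varphi_2},\qquad \psi(t)=\tau\theta=t^2\sqrt{\varphi_2}-\sigma\theta .$$

Given $Z>\theta$, the overshoot $Z-\theta$ is stochastically decreasing in $\theta$, so $\varphi_0/\varphi_1$ and $\varphi_0/\varphi_2$ increase. Hence $t^2$ and $\psi$ are each $\theta$ times a smooth, positive, increasing function of $\theta$. It follows that $\theta$ is well defined, $\psi(0)=0$, and
$$c\,(t^2-t'^2)\le\psi(t)-\psi(t')\le C\,(t^2-t'^2)\qquad(0\le t'\le t\le R).\tag{2}$$
For the rest of this subsection, the positive constants $c,C$ depend only on $R$.

**Lemma 3.** *Fix $t\in[0,R]$, and let $b$ be $t$ times a scaled Gaussian vector independent of $A$. Then $V_b\approx\psi(t)$, and $\|u^*\|,\|w^*\|\le C$ w.o.p. The empirical laws of the coordinates of $\sqrt n\,u^*$, $\sqrt n\,w^*$ and $\sqrt n\,q^*$ are within Lévy distance $o(1)$ of the laws of*
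$$(Z-\theta)_+/\varphi_1,\qquad (Z-\theta)_+/\varphi_1,\qquad \tau(\theta-Z)_+ .$$

*Proof.* Lemma 2 with $M=R+2$ gives $V_b\le C-\|u^*\|$ and $\|w^*\|\le C+V_b$. We may therefore restrict to bounded $u,w,\nu,\nu'$. We apply Lemma 1 conditionally on $b$, with $g\in\mathbb R^n$ and $h\in\mathbb R^{n-k}$. The vector $\tilde g=(\sigma g+b)/\tau$ is scaled Gaussian. Put $\bar g=(\tilde g-\theta e)_+$.

A primal feasible pair satisfies $Au=\nu e+p$ with $p\ge0$. Its auxiliary inequality is $\|\,\|u\|h-\nu e-p\|\le\langle g,u\rangle$. The test vector $(-h-\theta e)_+/\varphi_1$ has norm $\approx\sigma$, and its inner products with $e$ and $h$ are $\approx1$ and $\approx-\tau\sqrt{\varphi_2}$. Pairing with it gives $\nu\le\sigma\langle g,u\rangle-\tau\sqrt{\varphi_2}\|u\|+o(1)$. Since $\|\bar g\|\approx\sqrt{\varphi_2}$,
$$\nu+\langle b,u\rangle\le\tau\theta+\tau\big(\langle\bar g,u\rangle-\|\bar g\|\,\|u\|\big)+o(1).\tag{3}$$
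Thus $V_b\le\psi(t)+o(1)$.

A dual feasible pair satisfies $A^\top w=\nu'e-b-q$ with $q\ge0$. Its auxiliary inequality is $\|r\|\le\langle h,w\rangle$, where $r=\|w\|g+b+q-\nu'e$. Up to $o(1)$ errors,
$$\begin{aligned}\sigma\sqrt{\varphi_2}\|w\|+t^2\sqrt{\varphi_2}-\nu'&\le\langle\bar g/\varphi_1,r\rangle\le\sigma\|r\|\le\sigma\langle h,w\rangle\\&\le\sigma\theta+\sigma\langle(h-\theta e)_+,w\rangle\le\sigma\theta+\sigma\sqrt{\varphi_2}\|w\|.\end{aligned}\tag{4}$$
Thus $\nu'\ge\psi(t)-o(1)$, and so $V_b\approx\psi(t)$.

For the empirical laws, it now suffices to consider auxiliary solutions with objective $\approx\psi(t)$. For these, every Cauchy–Schwarz step in (3) and (4) is tight up to $o(1)$. With the normalization in $U$, this forces $u\approx\bar g/\varphi_1$ and $w\approx(h-\theta e)_+/\varphi_1$.

Consequently $\|w\|\approx\sigma$ and $\|r\|\approx\langle h,w\rangle\approx\tau\sqrt{\varphi_2}$, so $r\approx\tau\bar g$. Finally,
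$$q\approx\tau\bar g-\tau(\tilde g-\theta e)=\tau(\theta e-\tilde g)_+ .\qquad∎$$

In particular, for each fixed $\zeta>0$, w.o.p. the following hold for all $a\ge\zeta$:
$$\begin{gathered}\#\{i:\sqrt n\,w_i^*\ge a\}\ge(\varphi_0-Ca)n,\qquad \#\{j:\sqrt n\,q^*_j\le a\}\le(\varphi_0+Ca)n,\\ \#\{j:0<\sqrt n\,u_j^*\le a\}\ge c\min\{a,1\}\,n.\end{gathered}\tag{5}$$

The next lemma shows that, for events of exponentially small probability, $A$ may be treated as Gaussian in the directions orthogonal to its own solution.

**Lemma 4.** *Fix $b$. Almost surely $u^*$ and $w^*$ are unique. Let $\Lambda=(u^*,w^*,Au^*,A^\top w^*)$, and let $P,Q$ project onto $(w^*)^\perp,(u^*)^\perp$. Put $\tilde A=A+P(B-A)Q$, where $B$ is an independent copy of $A$. For every Borel set $\mathcal E$, possibly depending on $\Lambda$,*
$$\mathbb P(A\in\mathcal E\mid\Lambda)\le n\,\mathbb P(\tilde A\in\mathcal E\mid\Lambda)^{1/2}.$$

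*Proof.* Fix a column set $S$ and a row set $T$ of the same size $s$. Let $\Pi$ project $\mathbb R^s$ onto $e^\perp$, and let $J(A)$ be the determinant of $\Pi A_{TS}\Pi$ on $e^\perp$, with $J=1$ if $s=1$. When $J\ne0$, the equations
$$\Pi A_{TS}u=0,\qquad\Pi(A_{TS}^\top w+b_S)=0\tag{6}$$
determine a unique basic solution with $\langle e,u\rangle=\langle e,w\rangle=1$.

The determinant $J$, the basic coordinates, and the slacks outside $S,T$ are nonzero rational functions of $A$. Almost surely none vanishes. An optimal basis is then strictly complementary, and the optimizers are unique.

For fixed $(u,w)$, (6) imposes $2s-2$ affine conditions on $A$. They are independent, because $\alpha u^\top+w\beta^\top=0$ with $\alpha,\beta\perp e$ forces $\alpha=\beta=0$. The Jacobian of (6) in $(u,w)$ is $J^2$. By the coarea formula, the law of $A$ given $(u,w)$ is the Gaussian measure on this affine space, reweighted by $J^2$.

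Now condition further on the linear statistics $Au$ and $A^\top w$. These determine whether the basis is optimal, and they determine
$$A-PAQ=A(\mathrm{Id}-Q)+(\mathrm{Id}-P)AQ.$$
Hence the law of $A$ given $\Lambda$ is that of $\tilde A$, reweighted by $J(\tilde A)^2$.

It remains to bound the weight. Let $\alpha,\beta\perp e$ be supported on $T,S$. Since $Au^*$ is constant on $T$,
$$\langle\alpha,\tilde A\beta\rangle=\langle\alpha,(\mathrm{Id}-P)AQ\beta\rangle+\langle P\alpha,BQ\beta\rangle .$$
The first form has rank at most one, and $P,Q$ are injective on $e^\perp$. So $J(\tilde A)$ is a constant multiple of $\det(W+M)$, where $W$ is standard Gaussian of order $s-1$ and $M$ is fixed with rank at most one.

Rotate so that $M$ occupies only the last row. Gram–Schmidt then writes $\det(W+M)^2$ as a product of independent factors $\chi^2_{s-1}\cdots\chi_2^2\,X^2$. Here $X$ is a standard normal plus an independent multiple of one coordinate of a uniform unit vector, so $\mathbb EX^4\le3(\mathbb EX^2)^2$. Therefore
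$$\frac{\mathbb EJ^4}{(\mathbb EJ^2)^2}\le\prod_{j=1}^{s-1}\frac{j+2}{j}\le n^2 .$$
The Cauchy–Schwarz inequality completes the proof. ∎

We can now control all near-optimal strategies at once. Let $N(\ell)$ be the set of $u\in U$ for which there are $\nu$ and $r$ with
$$Au+r\ge\nu e,\qquad\|r\|\le\ell,\qquad\nu+\langle b,u\rangle\ge V_b-\ell.$$
This set is convex and contains $u^*$.

**Lemma 5.** *Let $b$ be as in Lemma 3, and let $g_0$ be a scaled Gaussian vector independent of $(A,b)$. Fix $0<\ell\le1$ and $\delta\ge\ell$. Then w.o.p.:*

*(i) $\|u-u^*\|\le C\ell^{1/3}$ for all $u\in N(\ell)$.*

*(ii) $|\langle g_0,u-u'\rangle|\le C\delta^{3/4}\ell^{1/4}$ for all $u,u'\in N(\ell)$ with $\langle e,|u-u'|\rangle\le\delta$.*

*Proof.* By Lemma 2, w.o.p. all triples $(u,\nu,r)$ defining $N(1)$ satisfy $\|u\|,|\nu|\le C$. We add these convex constraints to the definition.

Condition on $b$ and $\Lambda$. By Lemma 3, we may assume that they and $V_b$ are bounded by $C$, and that (5) holds with $\zeta$ as small as needed. By Lemma 4, we may replace $A$ by $\tilde A$, which has the same $\Lambda$. All probability estimates below are uniform in such $b,\Lambda$.

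*Step 1: the auxiliary problem.* For $u\in N(\ell)$, let $p=\tilde Au+r-\nu e\ge0$. Then
$$\langle w^*,p\rangle+\langle q^*,u\rangle=V_b-\nu-\langle b,u\rangle+\langle w^*,r\rangle\le C\ell.\tag{7}$$

Take a second point $u'\in N(\ell)$, with corresponding $p',r'$. Put
$$x=Q(u-u')=u-u'+\beta u^*,\qquad \rho=\|x\|.$$
Since $\beta=\langle e,x\rangle$, we have $|\beta|\le\rho$ and $\|u-u'\|\le C\rho$. By (7), $\langle q^*,|x|\rangle\le C\ell$.

The vector $Bx-\tilde Ax$ is a multiple of $w^*$, with a bounded coefficient when $\|B\|\le3$. Hence
$$Bx=z:=p-p'-(r-r')+\beta p^*+a_1e+a_2w^*,\qquad|a_1|,|a_2|\le C.$$

Append $g_0$ to $B$ as an extra row, and put $\mu=\langle g_0,x\rangle$. We keep the constraints above that do not involve $B$ and apply Lemma 1. The extra coordinate of $h$ is $o(1)$, so it suffices to study solutions of
$$\big(\|\rho h-z\|^2+\mu^2\big)^{1/2}\le\langle g,x\rangle+o(1).\tag{8}$$

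*Step 2: two estimates.* Fix $L\ge L_0$, where $L_0$ is a large constant. Define
$$\hat h_i=h_i\,1\{|h_i|\le Lw_i^*\},\qquad\hat g_j=g_j\,1\{|g_j|\ge Lq_j^*\},\qquad\Theta=\rho/L+L\ell .$$
Apply (5) with $a=\max\{|Z|,1\}/L$ and integrate against $Z^2$. This shows that w.o.p.
$$\|\hat h\|^2\ge\varphi_0-C/L,\qquad \|\hat g\|^2\le\varphi_0+C/L.$$

We have $\langle\hat h,p^*\rangle=0$. The coordinates of $\hat h$ are independent, symmetric and subgaussian, so $\langle\hat h,e\rangle\approx\langle\hat h,w^*\rangle\approx0$. By (7), $|\langle\hat h,z\rangle|\le CL\ell$. Pairing $\rho h-z$ with $\hat h$ therefore gives
$$\|\rho h-z\|\ge\rho\sqrt{\varphi_0}-C\Theta.\tag{9}$$
Since $|g-\hat g|\le Lq^*$, we also have
$$\langle g,x\rangle\le\langle\hat g,x\rangle+CL\ell\le\rho\sqrt{\varphi_0}+C\Theta.\tag{10}$$

*Step 3: proof of (i).* Take $u'=u^*$ and $L=\ell^{-1/3}$. By convexity, it suffices to exclude $\rho=K\ell^{1/3}$ for one large constant $K$. We may assume that $\rho\le1$ and $L\ge L_0$, since otherwise (i) follows from $\|u\|\le C$. Then $x\ge-2u^*$.

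By (5), w.o.p. at least $c\rho n$ indices satisfy $0<\sqrt n\,u_j^*\le\rho/8$ and $\sqrt n\,g_j\le-1$. At each of them $q_j^*=0$, so
$$\frac{\hat g_j}{\|\hat g\|}\le-\frac1{2\sqrt n},\qquad \frac{x_j}{\rho}\ge-\frac1{4\sqrt n}.$$
The unit vectors $\hat g/\|\hat g\|$ and $x/\rho$ thus have squared distance at least $c\rho$. Hence $\langle\hat g,x\rangle\le\rho\|\hat g\|(1-c\rho)$.

Combining this with (8), (9) and the first inequality of (10) gives $c\rho^2\le C\Theta$. That is, $cK^2\le C(K+1)$, which fails for large $K$.

*Step 4: proof of (ii).* Take $L=L_0\sqrt{\delta/\ell}$. Since $\langle g,u^*\rangle\approx0$, a sufficiently large constant $M$ gives
$$\langle g,x\rangle\le M\delta+\|(|g|-Me)_+\|\,\|u-u'\|+o(1)\le C\delta+\tfrac12\rho\sqrt{\varphi_0}.$$
With (8) and (9), this yields $\rho\le C\delta$, and hence $\Theta\le C\sqrt{\delta\ell}$. Now (8)–(10) give
$$\mu^2\le(\rho\sqrt{\varphi_0}+C\Theta)^2-(\rho\sqrt{\varphi_0}-C\Theta)_+^2\le C\delta^{3/2}\ell^{1/2}.$$
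Finally, $\mu\approx\langle g_0,u-u'\rangle$, because $g_0$ is independent of $u^*$. ∎

### B. Deceiver Strategy Derivation

We now bound the gain of every deception, including those that depend arbitrarily on $G$.

**Theorem 1.** *Let $G$ be Gaussian and fix $\Delta>0$. There is a constant $C_\Delta$ such that, uniformly over all $D\in\mathcal D$ and all equilibria $(\omega,y)$ of $G+D$:*

*(a) $\Gamma(y)\le\Delta+o(1)$.*

*(b) $\sqrt n\,\|\omega\|_\infty\le C_\Delta\|D\|_1+o(1)$.*

*(c) $\Gamma(y)\le C_\Delta\,\varepsilon^{3/4}+o(1)$, where*
$$\varepsilon:=\min_{a\in\mathbb R}\|D^\top\omega-a\mathbf 1\|\le\|D\|_1\sqrt n\,\|\omega\|_\infty .$$

*Proof.* Constants in this proof depend only on $\Delta$. Put
$$A=G/\sqrt n,\quad u=\sqrt n\,y,\quad w=\sqrt n\,\omega,\quad\nu=\sqrt n\,v_{G+D},\quad d=Dy,\quad s=D^\top\omega.$$
Then $\|d\|_1\le\Delta$ and $|s|\le\|D\|_1\|w\|_\infty e$. The latter proves the stated bound on $\varepsilon$. The equilibrium conditions are
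$$Au+d\ge\nu e,\qquad A^\top w+s\le\nu e,\tag{11}$$
with equality on the supports of $w$ and $u$, respectively.

*Part (a).* Apply Lemma 2, with $M=\Delta+1$, to the first inequality and to $A^\top w\le(\nu+\Delta\|w\|)e$. This gives $\|u\|+\nu\le C$ and $\|w\|-\nu\le C$. Hence $\|u\|,\|w\|,|\nu|\le C$.

In particular $v_{G+D}\approx0$, and the case $D=0$ gives $v_G\approx0$. Since $Gy\ge(v_{G+D}-\Delta)\mathbf 1$, part (a) follows.

*Reduction to a game with a bonus.* Fix a small $\kappa>0$. Let $H$ be a set of at most $1+\Delta^2/\kappa^2$ rows, and write $\hat A,\hat w,\hat d$ for the restrictions to the other rows. Round $w_H$ down to a point $a\ge0$ of a fixed finite grid, with $\|w_H-a\|\le\kappa$. Let $b=A_H^\top a$.

For fixed $H$ and $a$, the bonus $b$ is $\|a\|$ times a scaled Gaussian vector independent of $\hat A$. There are only polynomially many pairs $(H,a)$. So Lemmas 3 and 5 hold w.o.p. for all of them at once, and for any fixed finite set of values of $\ell$. Their constants do not depend on $\kappa$.

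Let $u^*$ solve (1) for $(\hat A,b)$. Since $\langle e,\hat w\rangle\approx1$ and $\|A_H^\top w_H-b\|\le3\kappa$,
$$V_b\le\langle w,Au^*\rangle+C\kappa\le\nu-\langle s,u^*\rangle+C\kappa.\tag{12}$$

*Part (b).* Let $H$ consist of one row of largest weight. Combine (12) with Lemma 3 and (2). As $\kappa$ is arbitrary,
$$c\|w\|_\infty^2\le\nu+\|D\|_1\|w\|_\infty+o(1).\tag{13}$$
For $D=0$, Lemma 3 with $t=0$ gives $\nu\approx0$. So the honest row strategy $\omega^0$ satisfies $\sqrt n\|\omega^0\|_\infty\approx0$.

For general $D$, playing $\omega^0$ in $G+D$ shows that
$$\nu\le\sqrt n\,v_G+\Delta\sqrt n\|\omega^0\|_\infty=o(1).$$
Now (13) gives (b).

*Part (c).* By (a), we may assume that $\varepsilon$ is below a small constant. Let $i$ minimize $(Gy)_i$, and take
$$H=\{i\}\cup\{l:|d_l|>\kappa^2/\Delta\}.$$
Then $\|\hat d\|\le\kappa$. The equalities in (11) give
$$\nu-\langle s,u\rangle=\langle w,Au\rangle=\nu\langle e,\hat w\rangle-\langle\hat w,\hat d\rangle+\langle A_H^\top w_H,u\rangle\le\nu+\langle b,u\rangle+C\kappa.$$
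Since $u-u^*\perp\mathbf 1$, we have $\langle s,u-u^*\rangle\le\varepsilon\|u-u^*\|$. Together with (12), this yields
$$\nu+\langle b,u\rangle\ge V_b-\varepsilon\|u-u^*\|-C\kappa.$$

Take $C\ge1$ here, and let $\ell$ be the smallest integer power of $2$ that is at least $\varepsilon\|u-u^*\|+C\kappa$. Then $\ell\in[\kappa,1]$, and $u\in N(\ell)$ with $r=\hat d$. Lemma 5(i) gives $\ell\le C\varepsilon\ell^{1/3}+C\kappa$, so
$$\ell\le C(\varepsilon^{3/2}+\kappa).$$

Finally, consider the bonus $b'=b-\sqrt\ell\,A_i$. It also ranges over a polynomial-size family to which Lemma 3 applies. Because $a_i\ge0$, its coefficient vector has squared norm at most $\|a\|^2+\ell$. Thus $V_{b'}\le V_b+C\ell$ by (2).

Pairing $\hat Au+\hat d\ge\nu e$ with the dual optimizer for $b'$ gives $\nu+\langle b',u\rangle\le V_{b'}+C\kappa$. Subtracting $\nu+\langle b,u\rangle\ge V_b-\ell$ and dividing by $\sqrt\ell$, we obtain
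$$-(Gy)_i=-\langle A_i,u\rangle\le C\sqrt\ell\le C(\varepsilon^{3/4}+\sqrt\kappa).$$
Since $\kappa$ is arbitrary and $v_G\approx0$, this proves (c). ∎

### C. Feasible Deception Derivation

Our deceptions use two rows. The deceiver plays row 1, and he uses row 2 to give the victim a bonus of his choice. Put $g_i=G_i/\sqrt n$ for $i=1,2$. Let $A$ consist of the other rows of $G/\sqrt n$, and define $f$ from this $A$.

**Lemma 6.** *Let $t>0$, $\xi\in\mathbb R^n$ and $b=t(G_2+\xi)/\sqrt n$. Let $u^\circ=\sqrt n\,y^\circ$ maximize $f+\langle b,\cdot\rangle$ on $U$, and put $v=f(u^\circ)/\sqrt n$. Define*
$$D_2=\xi+\gamma\mathbf 1,\qquad\gamma=v-(G_2+\xi)y^\circ .$$
*Let $D_1$ satisfy $(G_1+D_1)y^\circ\ge v$, and let the other rows of $D$ vanish. Then $\sqrt n\,y$ maximizes $f+\langle b,\cdot\rangle$ for every $y\in\Phi(G+D)$.*

*Proof.* The strategy $y^\circ$ guarantees $v$ in $G+D$, so every security strategy $y$ does too. Put $u=\sqrt n\,y$. Rows $3,\dots,n$ give $f(u)\ge f(u^\circ)$, and row 2 gives $\langle b,u\rangle\ge\langle b,u^\circ\rangle$. ∎

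A budget of order $t$ pays for changing the bonus $tg_2$ by order $t^2$. Algorithm 1 first finds the strategy that a much larger change, of order $t^{3/2}$, would induce. It then moves to a nearby strategy that an affordable change induces exactly. Lemma 5(ii) shows that this move preserves a constant fraction of the gain. The absolute constants $c_0$ and $C_0$ are fixed in the proof.

---

**Algorithm 1: Two-Row Deception**

*Input:* a game $G$ and a budget $\Delta$.

1. Set $t=\min\{1,\Delta/C_0\}$, $\lambda=c_0t^{3/2}$ and $F(u)=f(u)+t\langle g_2,u\rangle$.
2. Find a maximizer $u^1$ of $F(u)-\lambda\langle g_1,u\rangle$ on $U$.
3. Find a saddle point $(u^2,s)$ of $\max_{u\in U}\min_{|s|\le t^2e}\{F(u)+\langle s,u-u^1\rangle\}$.
4. Set $\xi=\sqrt n\,s/t-t\,G_1/\|G_1\|_\infty$.
5. Compute $y^\circ$, $v$ and $D_2$ as in Lemma 6, and set $D_1=(v-G_1y^\circ)_+\mathbf 1$.

*Return* $D$, and play row 1.

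---

Steps 2, 3 and 5 are one LP each. In step 3, $s$ is read from the dual solution.

**Theorem 2.** *There are absolute constants $c,c_0,C_0>0$ such that, for Gaussian $G$ and each fixed $\Delta>0$, w.o.p. the output of Algorithm 1 lies in $\mathcal D$ and*
$$v_G-G_1y\ge c\min\{\Delta,1\}^{3/2}\qquad\text{for every }y\in\Phi(G+D).$$

*Proof.* We take $c_0\le1$ and use Section III-A with $R=3$. Let $V=\max_UF$, and define $N(\ell)$ using the bonus $tg_2$.

*Gain.* By Lemma 3 and (2), there is an absolute $c_1>0$ such that w.o.p.
$$F(u^1)-\lambda\langle g_1,u^1\rangle\ge V+c_1\lambda^2,\qquad F(u^1)-2\lambda\langle g_1,u^1\rangle\le V+C\lambda^2 .$$
The first inequality gives $\langle g_1,u^1\rangle\le-c_1\lambda$. Twice the first minus the second gives $F(u^1)\ge V-\ell$, where $\ell=C\lambda^2$. For small $c_0$ we have $\ell\le1$.

The point $u^2$ maximizes $F(u)-t^2\langle e,|u-u^1|\rangle$. Comparing it with $u^1$ shows that $u^2\in N(\ell)$ and $\langle e,|u^2-u^1|\rangle\le\ell/t^2$. Lemma 5(ii) with $\delta=\ell/t^2$ gives
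$$|\langle g_1,u^2-u^1\rangle|\le C\ell\,t^{-3/2}\le C'c_0\lambda .$$
Choose $c_0$ with $C'c_0\le c_1/2$. Then $\langle g_1,u^2\rangle\le-c_1\lambda/2$.

By the saddle point property, $u^2$ maximizes $F+\langle s,\cdot\rangle$. The bonus in Lemma 6 is $b=tg_2+s-\chi g_1$, where $\chi=t^2/\|G_1\|_\infty>0$. Any maximizer $u$ of $f+\langle b,\cdot\rangle$ therefore satisfies $\langle g_1,u\rangle\le\langle g_1,u^2\rangle$. By Lemma 6, $G_1y\le-c_1\lambda/2$ for every $y\in\Phi(G+D)$. Since $v_G\approx0$, the stated gain follows.

*Budget.* Since $|b-tg_2|\le2t^2e$, we have $F(u^\circ)\ge V-4t^2$. Lemma 3 for the four bonuses $tg_2\pm tg_i$, with $i=1,2$, gives
$$F(u^\circ)+t|\langle g_i,u^\circ\rangle|\le V+Ct^2.$$
Hence $|G_iy^\circ|\le Ct$ for $i=1,2$. In particular $f(u^\circ)$ is bounded, so $v\approx0$. As $\|\xi\|_\infty\le2t$, it follows that $\|D\|_1\le Ct$ for an absolute constant $C$. Take this constant as $C_0$. ∎

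For large budgets, a single LP recovers almost the whole budget.

**Proposition 1.** *There are absolute constants $\Delta_0,C$ such that, for Gaussian $G$ and each fixed $\Delta\ge\Delta_0$, w.o.p. one LP yields a two-row deception $D\in\mathcal D$ with*
$$v_G-G_1y\ge\Delta-C\sqrt\Delta\qquad\text{for every }y\in\Phi(G+D).$$

*Proof.* Put $\beta=4\sqrt\Delta$ and
$$S=\{j:\ -1\le G_{1j}+\Delta-3\beta\le0,\ |G_{2j}|\le1\}.$$
Each column lies in $S$ with probability $\alpha\ge c\exp(-(\Delta-3\beta+1)^2/2)$. We apply Lemma 6 with
$$t=\tfrac14\exp\big((\Delta-2\beta)^2/4\big),\qquad\xi=-(\Delta-\beta)\mathbf 1_{S^c},\qquad D_1=(\Delta-2\beta)\mathbf 1_S .$$

We first claim that w.o.p. some $u\in U$ supported on $S$ has $f(u)\ge-t$. Otherwise, by the minimax theorem, some $w\in U$ has $(A^\top w)_S\le-te$. By Lemma 1, applied conditionally on the first two rows, it suffices to exclude
$$\|(\|w\|g+te)_+\|\le\langle h,w\rangle,\qquad g\in\mathbb R^S.$$
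W.o.p. the left side is at least $\frac14\sqrt\alpha\,(\|w\|+t)$. The right side is at most
$$\Delta+\|(h-\Delta e)_+\|\,\|w\|\le\Delta+\exp(-\Delta^2/4)\|w\|.$$
For large $\Delta$ we have $\sqrt\alpha\,t>4\Delta$ and $\sqrt\alpha>4\exp(-\Delta^2/4)$, which proves the claim. Since $|G_{2j}|\le1$ on $S$, it follows that $V_b\ge-2t$.

Let $u=\sqrt n\,y$ be any maximizer, and let $\mu=\sum_{j\notin S}y_j$. For $i=1,2$, w.o.p. $\|(|g_i|-(\Delta-2\beta)e)_+\|\le1/(2t)$. Thus
$$\sum_{j\notin S}|G_{ij}|y_j\le(\Delta-2\beta)\mu+\frac{\|u\|}{2t}.\tag{14}$$
Lemma 2 gives $f(u)\le C-\|u\|$, so
$$-2t\le V_b\le C-\tfrac12\|u\|+t-t\beta\mu.$$
For large $\Delta$, this implies $\|u\|\le8t$ and $\mu\le1/\sqrt\Delta$. The right side of (14) is then at most $\sqrt\Delta+4$. Hence $G_1y\le-\Delta+C\sqrt\Delta$ for every maximizer.

These bounds also give $v\approx0$ and $|\gamma|\le2\sqrt\Delta+6\le\beta$, so $D\in\mathcal D$. Finally,
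$$(G_1+D_1)y^\circ\ge(\beta-1)(1-\Delta^{-1/2})-\sqrt\Delta-4>v,$$
so Lemma 6 applies. ∎

Combining these results gives the main theorem.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $G$ be an $n\times n$ standard Gaussian game and fix $\Delta>0$. Then w.o.p.*
$$c\min\{\Delta^{3/2},\Delta\}\le I(\Delta)\le C\min\{\Delta^{3/2},\Delta\},$$
*and*
$$\Delta-C\sqrt\Delta\le I(\Delta)\le\Delta+o(1).$$
*Both lower bounds are attained, against every security strategy of the victim, by a two-row deception computed with at most three LPs.*

*Proof.* For the lower bounds, use Proposition 1 when $\Delta$ exceeds a sufficiently large absolute constant. Otherwise use Theorem 2, enlarging $C$ so that $\Delta-C\sqrt\Delta\le0$ in that range.

The bound $\Delta+o(1)$ is Theorem 1(a), and it also gives the first upper bound when $\Delta\ge1$. For $\Delta<1$, apply Theorem 1 with budget $1$ to the deceptions with $\|D\|_1\le\Delta$. Part (b) gives $\varepsilon\le C\Delta^2+o(1)$. Part (c) then gives $\Gamma(y)\le C\Delta^{3/2}+o(1)$, and the last term is absorbed because $\Delta$ is fixed. ∎

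**Remark 1.** The honest value has order $1/n$ [7]. Thus any fixed budget, however small, moves the outcome by order $n$ times its natural fluctuation.

## IV. Examples

### A. The Binary Search Method

The algorithm of [1] searches for the largest announced value $v^\star=\max_{D\in\mathcal D}v_{G+D}$. It uses deceptions of the form $D=d\mathbf 1^\top$ [1, Remark 6]. As its tolerance tends to zero, its limit points satisfy $v_{G+D}=v^\star$ and $y\in\Phi(G+D)$ [1, proof of Theorem 3].

**Corollary 1.** *Let $G$ be Gaussian and fix $\Delta$. Then $\Gamma(y)=o(1)$, uniformly over all $y\in\Phi(G+D)$ and all $D\in\mathcal D$ that either have the form $d\mathbf 1^\top$ or satisfy $v_{G+D}=v^\star$.*

*Proof.* If $D=d\mathbf 1^\top$, then $D^\top\omega$ is a constant vector, so $\varepsilon=0$ in Theorem 1(c).

If $v_{G+D}=v^\star$, put $d=Dy$. Then $d\mathbf 1^\top\in\mathcal D$, and $y$ guarantees $v^\star$ in $G+d\mathbf 1^\top$. Maximality of $v^\star$ gives $y\in\Phi(G+d\mathbf 1^\top)$, so the first case applies. ∎

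Against a rational victim, the binary search therefore obtains a vanishing fraction of the optimal gain in large Gaussian games.

### B. Stealth

In [1], the budget is the device that keeps a deception stealthy. It does not suffice if the victim knows the distribution of the game. Say that an announcement *passes at level $\zeta$* if it has a row security strategy with $\|\omega\|_\infty\le\zeta/\sqrt n$. This can be checked by linear programming.

**Corollary 2.** *Let $G$ be Gaussian and fix $\Delta,\eta>0$. There is $\zeta>0$ such that w.o.p. $G$ passes, and every passing announcement $G+D$ with $D\in\mathcal D$ has $\Gamma(y)\le\eta$ for all $y\in\Phi(G+D)$.*

*Consequently, let $D\in\mathcal D$ be chosen by any randomized policy, and let $\mathbb P_1,\mathbb P_0$ be the laws of $G+D$ and $G$. If their total variation distance tends to zero, or if $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)/n\to0$, then the gain tends to zero in probability.*

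*Proof.* The honest game passes by Theorem 1(b). A passing announcement has $\varepsilon\le\Delta\zeta$, so Theorem 1(c) proves the first claim for small $\zeta$.

The event $E$ of failing the test has exponentially small probability under $\mathbb P_0$. Under the total variation hypothesis, this gives $\mathbb P_1(E)\to0$ directly. Under the other hypothesis, the same conclusion follows from the data processing bound
$$\mathbb P_1(E)\le\frac{\mathrm{KL}(\mathbb P_1\|\mathbb P_0)+\log2}{\log(1/\mathbb P_0(E))}.$$
Since $\eta$ is arbitrary, the gain tends to zero in probability. ∎

**Remark 2.** The victim can follow announcements that pass and play uniformly otherwise. Uniform play loses $o(1)$. So w.o.p. she plays an exact security strategy when she is told the truth, and loses at most $\eta$ under every admissible deception.

### C. Uniform Payoffs

The experiments of [1] use uniformly distributed payoffs. We do not prove the three-halves law for that distribution, but the two-row idea locates the budget at which exploitation becomes complete.

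**Proposition 2.** *Let $G$ have independent entries uniform on $[0,1]$, and fix $\Delta$. If $\Delta>\frac12$, then $I(\Delta)\approx\frac12$, so the victim's payoff tends to zero. If $\Delta<\frac12$, then $I(\Delta)\le\Delta+o(1)$.*

*Proof.* Hoeffding's inequality gives $v_G\approx\frac12$, and so $I(\Delta)\le\frac12+o(1)$. Fix a small $\eta>0$.

Suppose $\Delta\ge\frac12+3\eta$. Put $v=\frac12-2\eta$ and
$$S=\{j:G_{1j}\le\eta,\ |G_{2j}-v|\le\eta\}.$$
On $S$, announce $\frac12$ in row 1 and $v$ in row 2. Outside $S$, lower row 2 by $\Delta$, which takes it below $v$. W.o.p. uniform play on $S$ guarantees $v$. Row 2 then forces every security strategy to be supported on $S$, so $G_1y\le\eta$.

Suppose $\Delta<\frac12$. Given $\omega$, let $H=\{i:\omega_i>\eta\}$. Let $y'$ be uniform on the columns whose entries in the rows of $H$ all exceed $1-\eta$. W.o.p., simultaneously for all $|H|\le1/\eta$, this strategy earns at least $\frac12-\eta$ against every other row. Thus
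$$\omega^\top(G+D)y'\ge\tfrac12-\eta+\tfrac12\sum_{i\in H}\omega_i-\Delta\|\omega\|_\infty\ge\tfrac12-2\eta.$$
Hence $v_{G+D}\ge\frac12-2\eta$, and every $y\in\Phi(G+D)$ has $Gy\ge(\frac12-2\eta-\Delta)\mathbf 1$. ∎

## V. Conclusion

In large square Gaussian games with a fixed budget, optimal Honey-X deception gains order $\min\{\Delta^{3/2},\Delta\}$. Two altered rows and three LPs attain this order, while maximizing the victim's perceived value gains nothing in the limit. Every profitable deception relies on one unusually heavy row, which a victim who knows the payoff distribution can detect.

We have not computed the absolute constants or shown that $I(\Delta)$ converges as $n\to\infty$. Those questions remain open, as do budgets that shrink with $n$ and the small-budget exponent for non-Gaussian payoffs.
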